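# Robust Accelerated Gradient Methods under Uncorrelated Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aybat, Fallah, Gürbüzbalaban and Ozdaglar showed that the accelerated gradient (AG) method, tuned to a linear rate $\rho$, minimizes a smooth strongly convex function up to an error $O((1-\rho)\sigma^2d/\mu)$. Their gradient errors are white and independent of the past. We remove the independence assumption and determine the resulting trade-off between rate and robustness up to absolute constants. When the errors are only uncorrelated, the bound for AG fails by a factor of order at least $\kappa^{1/4}$, where $\kappa$ is the condition number. We extend AG with $O(\log\kappa)$ moving averages. The extension keeps the original guarantee under independent noise, up to a factor arbitrarily close to one, and loses only $O(\log^2\kappa)$ under any white noise. We also prove that every deterministic first-order method, linear or not, must lose a factor of order $\log^2\kappa$.

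## 1 Introduction

When a first-order method is run with inexact gradients, two goals compete: forgetting the initial error quickly, and keeping the error caused by the noise small. Aybat et al. [1] quantified this conflict for additive white noise with covariance $\sigma^2I_d$. Their main guarantee for smooth strongly convex functions [1, Corollary 4.9] concerns Nesterov's accelerated gradient (AG) method with stepsize $\alpha\le 1/L$. It gives, for every $k$,

$$
\mathbb E[f(x_k)-f^*]\le\rho^{2k}\psi_0+\sigma^2R,\qquad \rho^2=1-\sqrt{\alpha\mu},\qquad R=\frac{\alpha d(1+\alpha L)}{2(1-\rho^2)}\le\frac{(1-\rho^2)d}{\mu}, \tag{1}
$$

where $\psi_0$ measures the initial error.

In linear $H_2$ theory, whiteness is a condition on second moments only. Accordingly, the formulas in [1] for quadratic objectives hold for all uncorrelated errors, such as pairwise independent errors or interference with a uniformly random frequency and phase. The proof of (1) needs more: each error must be independent of the earlier iterates. In this paper we determine what becomes of (1) without that hypothesis.

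We first show that independence is essential for AG. For every stepsize covered by (1), some bounded stationary white noise produces an error of order at least $\kappa^{1/4}\sigma^2R$ (Proposition 3.1).

We next embed AG in a family of time-invariant methods that keep moving averages on dyadic time scales. Theorem 4.2 contains (1) as a special case, and it also bounds the error under arbitrary white noise at the same linear rate. For every rate with $1-\rho^2\le1/(2\sqrt\kappa)$ we obtain

$$
R=O\!\left(\frac{(1-\rho^2)\,d\log^2(2\kappa)}{\mu}\right). \tag{2}
$$

The noise may depend on the iterates. It may also be correlated in time, provided its spectrum is bounded.

Our last result is that no deterministic method improves on the order of (2), even with nonlinear, time-varying updates and unlimited memory (Theorem 5.1 and Corollary 5.5). Thus independence is worth a factor $\Theta(\log^2\kappa)$.

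Besides [1], the closest work is that of Van Scoy and Lessard [2], who design tunable two-state methods for independent noise, and of Mohammadi et al. [3], who prove order-optimal trade-offs for two-step methods on quadratics. Multistage methods [4, 5] attain the optimal order of complexity for conditionally unbiased noise. Recent exact analyses of stochastic gradient descent [6, 7] use the same assumption.

Dependent noise has been treated under structural hypotheses. Beznosikov et al. [8] obtain acceleration under Markovian noise, which may be state dependent, with the mixing time multiplying the whole complexity. Koloskova et al. [9] and Choquette-Choo et al. [10] study gradient descent with linearly correlated noise. Analyses that use only the size of the errors, in the tradition of [11], allow any dependence. However, they cannot give $R=o(d/\mu)$, because a constant error displaces the minimizer. At the accelerated rate, (2) is smaller than $d/\mu$ by a factor of order $\sqrt\kappa/\log^2\kappa$. In robust control, Paganini [12] studied worst-case noise constrained only through its correlations. We know of no earlier counterpart to (2) or to the matching lower bound.

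Several of our tools are borrowed. Multiple momentum buffers appear in [13, 14], and correcting a Lyapunov function by a noise-dependent term is a classical device [15]. Our dyadic decomposition and our use of the Hilbert matrix are modeled on the two halves of the Rademacher–Menshov theorem on orthogonal series [16]. The hard objective modifies the max-type functions of Nemirovsky and Yudin [17], with smoothing as in [18] and random rotations as in [19].

### 1.1 Preliminaries and Notation

We write $S_{\mu,L}(\mathbb R^d)$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The minimizer is $x^*$ and the minimum is $f^*$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The orthogonal projection onto a subspace $F$ is $P_F$, and $\operatorname{vec}$ stacks the columns of a matrix. The lower bound uses three known results.

**Lemma 1.1.**

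1. *(Hilbert's inequality [20].) Every finite section of the matrix $[1/(i+j-1)]_{i,j\ge1}$ has norm at most $\pi$.*
2. *(Parrott [21].) For matrices $M_1,M_2,M_3$ of compatible sizes,*
$$
\min_X\left\|\begin{bmatrix}M_1&X\\M_2&M_3\end{bmatrix}\right\|=\max\left\{\left\|\begin{bmatrix}M_1\\M_2\end{bmatrix}\right\|,\ \left\|\begin{bmatrix}M_2&M_3\end{bmatrix}\right\|\right\}.
$$
3. *(Royen [22].) If $Z$ is a centered Gaussian vector and $K_1,\dots,K_r$ are closed convex sets symmetric about the origin, then $\mathbb P(Z\in\bigcap_iK_i)\ge\prod_i\mathbb P(Z\in K_i)$.*

## 2 Algorithms and Noise Models

A method for minimizing $f\in S_{\mu,L}(\mathbb R^d)$ starts from $x_0$, queries points $y_0,y_1,\dots$, and observes

$$
g_k=\nabla f(y_k)+w_k .
$$

It is *deterministic* if each query, and its output $\hat x_N$ after $N$ queries, is a Borel function of $x_0$ and the earlier observations. These functions may depend on $\mu,L,\sigma$ and $d$. For example, AG as tuned in (1) is

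$$
y_k=(1+\beta)x_k-\beta x_{k-1},\qquad x_{k+1}=y_k-\alpha g_k,\qquad \beta=\frac{1-\sqrt{\alpha\mu}}{1+\sqrt{\alpha\mu}}, \tag{3}
$$

with $x_{-1}=x_0$. We compare the noise model of [1] with a weaker one.

**Assumption 2.1 (independent white noise).** Each $w_k$ has mean zero and covariance $\sigma^2I_d$, and is independent of $w_0,\dots,w_{k-1}$ and of the iterates computed from them.

**Assumption 2.2 (white noise).** Each $w_k$ has mean zero and covariance $\sigma^2I_d$, and $\mathbb E[w_jw_k^\top]=0$ for $j\ne k$.

Our upper bounds use only the following consequence of Assumption 2.2:

$$
\mathbb E\Big\|\sum_kc_kw_k\Big\|^2\le\sigma^2d\sum_kc_k^2\qquad\text{for all finitely supported real sequences }(c_k). \tag{4}
$$

Condition (4) also covers correlated errors. If $|\mathbb E\langle w_j,w_k\rangle|\le r_{|j-k|}$, it holds with $\sigma^2d=r_0+2\sum_{j\ge1}r_j$.

As in [1], the robustness of a method is $\mathcal J=\limsup_k\sigma^{-2}\,\mathbb E[f(x_k)-f^*]$. A bound of the form (1) implies $\mathcal J\le R$.

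## 3 The AG Method without Independence

On a quadratic, AG has the same expected suboptimality under Assumptions 2.1 and 2.2. A general objective has many curvatures, each with its own resonant frequency, and dependent noise can excite each curvature at that frequency. The next result, proved in Appendix A, measures this effect.

**Proposition 3.1.** *Let $\kappa>16$ and $\alpha\in(0,1/L]$. For every $d$ and $\sigma>0$, there exist $f\in S_{\mu,L}(\mathbb R^d)$ and bounded stationary noise satisfying Assumption 2.2 such that the iterations (3), started at $x^*$, have*

$$
\mathcal J\ge\frac{\kappa^{1/4}-2}{120}\cdot\frac{\sqrt{\alpha\mu}\,d}{\mu}.
$$

Since $R\le\sqrt{\alpha\mu}\,d/\mu$ in (1), that bound does not extend to white noise. We therefore change the method.

## 4 A Method with Several Time Scales

### 4.1 The iterations

Fix $\theta\in(0,1)$ and $\eta\in[0,1)$, and let $m=\lceil\log_2(1/\theta)\rceil$. Define gains and weights by

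$$
\gamma_i=\max\{2^{-i},\theta\}\quad(0\le i\le m),\qquad p_0=1-\eta,\qquad p_i=\eta/m\quad(1\le i\le m).
$$

Thus $\gamma_0=1$, $\gamma_m=\theta$ and $\gamma_i\le\gamma_{i-1}\le2\gamma_i$. Put

$$
\Gamma=\sum_{i=0}^mp_i\gamma_i\in[1-\eta,1],\qquad\alpha=\frac{\theta^2}{\Gamma\mu}.
$$

Starting from $z_0^0=\dots=z_0^m=x_0$, the method iterates

$$
\begin{aligned}
y_k&=\frac{(1-\theta)\Gamma x_k+\theta\sum_{i=0}^mp_i(\gamma_i-\theta)z_k^i}{\Gamma-\theta^2},\\
x_{k+1}&=y_k-\alpha g_k,\\
z_{k+1}^0&=x_k+(x_{k+1}-x_k)/\theta,\\
z_{k+1}^i&=(1-\gamma_i)z_k^i+\gamma_iz_{k+1}^0\qquad(1\le i\le m).
\end{aligned} \tag{5}
$$

This is a linear time-invariant system in feedback with $\nabla f$, so it belongs to the framework of [1]. It stores $m+2$ vectors and uses one gradient per step. For $\eta=0$ we have $\Gamma=1$ and $\theta=\sqrt{\alpha\mu}$, and (5) reduces to (3).

### 4.2 Rate and robustness via Lyapunov functions

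We use the Lyapunov function

$$
V_k=f(x_k)-f^*+\frac\mu2\sum_{i=0}^mp_i\|z_k^i-x^*\|^2 .
$$

Its initial value is $\psi_0=f(x_0)-f^*+\frac\mu2\|x_0-x^*\|^2\le2(f(x_0)-f^*)$, the same constant as in (1). The next lemma shows that each moving average contributes its own dissipation term.

**Lemma 4.1.** *Let $D_k^i=z_{k+1}^0-z_k^i$. For every realization of the noise,*

$$
V_{k+1}\le(1-\theta)V_k-\theta\langle w_k,z_{k+1}^0-x^*\rangle-\frac\alpha2(1-\alpha L)\|g_k\|^2-\frac\mu2\sum_{i=1}^mp_i\gamma_i(1-\gamma_i)\|D_k^i\|^2 .
$$

*Proof.* Assume $x^*=0$ and $f^*=0$. Write $z=z_{k+1}^0$ and

$$
\hat z=\frac1\Gamma\Big(\theta y_k+\sum_{i=0}^mp_i(\gamma_i-\theta)z_k^i\Big),
$$

which is a convex combination. The first line of (5) says that $y_k=(1-\theta)x_k+\theta\hat z$. The third says that $x_{k+1}=(1-\theta)x_k+\theta z$. Hence

$$
z=\hat z-(\alpha/\theta)g_k . \tag{6}
$$

Expanding $\|\hat z\|^2$ by (6) and applying Jensen's inequality gives

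$$
\frac{\mu\Gamma}2\|z\|^2+\theta\langle g_k,z\rangle+\frac\alpha2\|g_k\|^2=\frac{\mu\Gamma}2\|\hat z\|^2\le\frac{\mu\theta}2\|y_k\|^2+\frac\mu2\sum_{i=0}^mp_i(\gamma_i-\theta)\|z_k^i\|^2. \tag{7}
$$

For $0\le i\le m$ we also have

$$
\|z_{k+1}^i\|^2=(1-\gamma_i)\|z_k^i\|^2+\gamma_i\|z\|^2-\gamma_i(1-\gamma_i)\|D_k^i\|^2. \tag{8}
$$

Finally, $x_{k+1}-y_k=(1-\theta)(x_k-y_k)+\theta(x^*-y_k)+\theta z$. Smoothness and strong convexity therefore give

$$
\begin{aligned}
f(x_{k+1})&\le f(y_k)+\langle\nabla f(y_k),x_{k+1}-y_k\rangle+\frac{L\alpha^2}2\|g_k\|^2\\
&\le(1-\theta)f(x_k)-\frac{\mu\theta}2\|y_k\|^2+\theta\langle\nabla f(y_k),z\rangle+\frac{L\alpha^2}2\|g_k\|^2 .
\end{aligned} \tag{9}
$$

Multiply (8) by $\mu p_i/2$, sum over $i$, and add (7) and (9). ∎

**Theorem 4.2.** *Let $f\in S_{\mu,L}(\mathbb R^d)$ and suppose $\alpha\le1/L$, which holds whenever $\theta\le\sqrt{(1-\eta)/\kappa}$. Set $\rho^2=1-\theta$. The iterates (5) satisfy the following for all $k\ge0$.*

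*(a) Under Assumption 2.1,*

$$
\mathbb E[f(x_k)-f^*]\le\rho^{2k}\psi_0+(1-\rho^{2k})\,\sigma^2\,\frac{\alpha d(1+\alpha L)}{2(1-\rho^2)} .
$$

*(b) Let $\eta>0$ and $\theta\le1/2$. Under (4), and in particular under Assumption 2.2,*

$$
\mathbb E[f(x_k)-f^*]\le\rho^{2k}\psi_0+\sigma^2\,\frac{7m^2}{\eta}\cdot\frac{(1-\rho^2)d}{\mu}.
$$

*Proof.* Again take $x^*=0$. The iterates are Lipschitz functions of the noise, so they have finite second moments.

(a) By (6) and independence, $-\theta\,\mathbb E\langle w_k,z_{k+1}^0\rangle=\alpha\sigma^2d$ and $\mathbb E\|g_k\|^2\ge\sigma^2d$. Lemma 4.1 gives

$$
\mathbb EV_{k+1}\le(1-\theta)\mathbb EV_k+\tfrac\alpha2(1+\alpha L)\sigma^2d,
$$

and the claim follows by iteration.

(b) We split the noise among the time scales. Put $q=1-\theta$ and $U_k^0=0$. For $1\le i\le m$, define

$$
U_k^i=\sum_{j<k}(1-\gamma_i)^{k-1-j}w_j,\qquad S_k^i=U_k^i-U_k^{i-1},\qquad r_k^i=(1-\gamma_i)S_{k+1}^i-qS_k^i .
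$$

We first check that

$$
\mathbb E\|S_k^i\|^2\le\frac{2\sigma^2d}{3\gamma_i},\qquad\mathbb E\|r_k^i\|^2\le6\gamma_i\sigma^2d. \tag{10}
$$

Since $\gamma_i\le1/2$, we have $\sum_{l\ge0}(1-\gamma_i)^{2l}\le2/(3\gamma_i)$. The coefficient of $w_{k-1-l}$ in $S_k^i$ lies in $[0,(1-\gamma_i)^l]$, so (4) gives the first bound.

For $i\ge2$,

$$
r_k^i=\big[q-(1-\gamma_i)(1-\gamma_{i-1})\big]U_k^{i-1}-\big[q-(1-\gamma_i)^2\big]U_k^i .
$$

Both brackets lie in $[0,3\gamma_i]$. The coefficient of $w_{k-1-l}$ therefore has absolute value at most $3\gamma_i(1-\gamma_i)^l$, which gives the second bound. For $i=1$ we have $\gamma_1=\frac12$ and $r_k^1=\frac12w_k-(q-\frac14)U_k^1$. Its squared coefficients sum to at most $1$. This proves (10).

Now introduce the correction $\Lambda_k=\theta\sum_{i=1}^m\langle S_k^i,z_k^i\rangle$, for which $\Lambda_0=0$. Because $\gamma_m=\theta$,

$$
\sum_{i=1}^m(S_{k+1}^i-qS_k^i)=U_{k+1}^m-qU_k^m=w_k .
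$$

Substituting $z_k^i=z_{k+1}^0-D_k^i$ and $z_{k+1}^i=z_{k+1}^0-(1-\gamma_i)D_k^i$, we obtain

$$
\Lambda_{k+1}-q\Lambda_k=\theta\langle w_k,z_{k+1}^0\rangle-\theta\sum_{i=1}^m\langle r_k^i,D_k^i\rangle .
$$

Add this identity to Lemma 4.1. The terms $\theta\langle w_k,z^0_{k+1}\rangle$ cancel. Maximizing over each $D_k^i$ and using $1-\gamma_i\ge\frac12$ leaves

$$
V_{k+1}+\Lambda_{k+1}\le q(V_k+\Lambda_k)+\sum_{i=1}^m\frac{\theta^2\|r_k^i\|^2}{\mu p_i\gamma_i}.
$$

Taking expectations, using (10) and iterating gives

$$
\mathbb E[V_k+\Lambda_k]\le q^k\psi_0+\frac{6m^2\theta\sigma^2d}{\eta\mu}.
$$

On the other hand, completing the square in each $z_k^i$ shows that

$$
f(x_k)-f^*\le V_k+\Lambda_k+\sum_{i=1}^m\frac{\theta^2\|S_k^i\|^2}{2\mu p_i}.
$$

By (10) and $\sum_{i=1}^m1/\gamma_i\le3/\theta$, the last sum has expectation at most $m\theta\sigma^2d/(\eta\mu)$. This proves (b). ∎

For $\eta=0$, part (a) is the guarantee of [1]. For $\eta>0$, both $1-\rho^2$ and the noise term in (a) are within a factor $\sqrt{1-\eta}$ of their values for AG with the same stepsize. A single run satisfies (a) and (b), so the user need not know which noise model applies.

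### 4.3 Trading rate for robustness

Decreasing $\theta$ increases the number $m$ of time scales. To obtain slower rates with $m=O(\log2\kappa)$, we instead average $B$ consecutive observations at each query point. The averaged errors satisfy (4) with $\sigma^2/B$ in place of $\sigma^2$.

**Corollary 4.3.** *Assume (4), and take $\eta=\frac12$ and $\theta=1/(2\sqrt\kappa)$, so that $m=\lceil\log_2(2\sqrt\kappa)\rceil$.*

*(a) Let $0<1-\rho^2\le\theta$ and $B=\lfloor\theta/(1-\rho^2)\rfloor$. After any number $N$ of queries, the latest iterate $\hat x_N$ satisfies*

$$
\mathbb E[f(\hat x_N)-f^*]\le4\rho^{2N}(f(x_0)-f^*)+\sigma^2\,\frac{28m^2(1-\rho^2)d}{\mu}.
$$

*(b) Given $\Delta\ge f(x_0)-f^*$ and $0<\varepsilon\le\Delta/2$, restarting (5) achieves expected suboptimality $\varepsilon$ with*

$$
O\!\left(\sqrt\kappa\log\frac\Delta\varepsilon+\frac{\sigma^2d\log^2(2\kappa)}{\mu\varepsilon}\right)
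$$

*queries.*

*Proof.* (a) Apply Theorem 4.2(b) with $k=\lfloor N/B\rfloor$. We have $(1-\theta)^k\le2(1-\theta/B)^N\le2\rho^{2N}$ and $\theta/B\le2(1-\rho^2)$.

(b) The proof of Theorem 4.2(b) allows a square-integrable starting point that depends on the noise, with $\mathbb E\psi_0$ in place of $\psi_0$. In stage $s\ge1$, run $\lceil3/\theta\rceil$ iterations with

$$
B_s=\big\lceil 28m^2\theta\sigma^2d\,2^s/(\mu\Delta)\big\rceil .
$$

The expected gap after stage $s$ is at most one quarter of the previous gap plus $2^{-s-1}\Delta$. By induction it is at most $2^{-s}\Delta$. Summing the costs of $\lceil\log_2(\Delta/\varepsilon)\rceil$ stages gives the claim. ∎

In particular, summable temporal correlations enter only the second term of this complexity.

## 5 A Fundamental Lower Bound

We now show that the factor $\log^2\kappa$ is necessary.

**Theorem 5.1.** *Let $\kappa\ge8001$ and $N\ge\kappa^{1/3}$, and define*

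$$
n=\left\lfloor\frac{(\kappa-1)^{1/3}}{20}\right\rfloor,\qquad H=\sum_{j=1}^n\frac1j\ge\frac{\log\kappa}{13},\qquad\Delta_N=\frac{H^2\sigma^2d}{610\,\mu N}.
$$

*There is $d_0(\kappa,N)$ such that the following holds for $d\ge d_0$ and $\sigma>0$. For every deterministic method, there exist $f\in S_{\mu,L}(\mathbb R^d)$ and noise satisfying Assumption 2.2 with*

$$
f(x_0)-f^*\le\Delta_N,\qquad\mathbb P\left(f(\hat x_N)-f^*\ge\frac{\Delta_N}{21}\right)\ge\frac14 .
$$

*The entire noise sequence is drawn before the method starts.*

The stated bound on $H$ follows from $H\ge\max\{1,\log(n+1)\}$.

In the construction, gradients have harmonic tails along coordinates that the method has not yet seen. The tails have mass $H$, which pushes the minimizer away from $x_0$. Yet Hilbert's inequality allows the noise to cancel them without any factor $H$. Many rotated copies of the construction then make the noise white.

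By translation and scaling, we assume throughout the proof that

$$
x_0=0,\qquad\mu=1,\qquad\sigma^2d=305N/n,\qquad\text{so that}\quad\Delta_N=H^2/(2n).
$$

### 5.1 The hard function

Set $\ell=\kappa-1$, $\delta=9H^2/\ell$ and $b=5(n+2)\delta$. Since $H^2\le2n$ and $\ell\ge8000n^3$,

$$
b+6\delta\le\frac1{21n}. \tag{11}
$$

Let $\Phi$ be the maximum of finitely many convex $3H$-Lipschitz functions, called *pieces*. Define

$$
f_\Phi(y)=\tfrac12\|y\|^2+\min_p\left\{\Phi(p)+\tfrac\ell2\|y-p\|^2\right\}.
$$

By the standard properties of the Moreau envelope, $f_\Phi\in S_{1,\kappa}(\mathbb R^d)$, and the minimizer $p$ satisfies

$$
\nabla f_\Phi(y)-y=\ell(y-p)\in\partial\Phi(p). \tag{12}
$$

Thus $\|y-p\|\le3H/\ell$, and each piece changes by at most $\delta$ between $y$ and $p$. It follows that

$$
\Phi(y)-\delta\le f_\Phi(y)-\tfrac12\|y\|^2\le\Phi(y). \tag{13}
$$

Call a piece *negligible at $y$* if its value there is more than $2\delta$ below $\Phi(y)$. Such pieces are inactive at $p$, so deleting them does not change $\nabla f_\Phi(y)$.

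Let $E$ be a Euclidean space with orthonormal basis $u,v,e_0,\dots,e_{2n}$. The coordinates of $\xi\in E$ are $\xi_u,\xi_v,\xi_0,\dots,\xi_{2n}$. Put

$$
\bar e=\sqrt n\,e_0+\sum_{j=1}^{2n}e_j,\qquad F=\operatorname{span}\{u,\bar e\},\qquad\mathcal O_t=\operatorname{span}\{Hu+v,e_0,\dots,e_t\},
$$

and let $F'$ be the orthogonal complement of $F$ in $E$. Consider the affine functions

$$
\begin{aligned}
A(\xi)&=\frac{H^2}{7n}-\frac{H\xi_u}{\sqrt n},\qquad G_0(\xi)=\frac{\xi_v-H\xi_0}{\sqrt n},\\
G_j(\xi)&=-H\xi_j-b&&(1\le j\le n),\\
T_i(\xi)&=-\sum_{j=i}^{i+n-1}\frac{\xi_j}{j-i+1}-5\delta i&&(1\le i\le n+1).
\end{aligned}
$$

Each is $2H$-Lipschitz. Let $\varphi$ be their maximum. The $T_i$ supply the harmonic tails, while $A$ and the $G_j$ will keep rotated copies from interfering. For a linear isometry $Q:E\to\mathbb R^d$, define

$$
\Phi_Q(y)=\max\big\{\varphi(Q^\top y),\ 3H(\|y\|-H)\big\},\qquad f_Q=f_{\Phi_Q}.
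$$

For $1\le t\le n$, say that $y$ is *$t$-regular for $Q$* if $\|y\|\ge4H$ or $\operatorname{dist}(Q^\top y,\mathcal O_t)\le\delta/(2H)$.

**Lemma 5.2.** *Let $y$ be $t$-regular for $Q$.*

*(i) $\Phi_Q(y)\ge-b-\delta$.*

*(ii) $\nabla f_Q(y)=\tau y+Q\zeta$, where $\tau$ is a scalar and $\zeta=\sum_\lambda\vartheta_\lambda\nabla\lambda$. The sum is over $\lambda\in\{A,G_0,\dots,G_t,T_1,\dots,T_{t+1}\}$, with $\vartheta_\lambda\ge0$ and $\sum_\lambda\vartheta_\lambda\le1$. The scalars can be chosen to depend only on $t$, $\|y\|$ and $Q^\top y$.*

*(iii) Let the isometry $\tilde Q$ agree with $Q$ on $F$. If $\|y\|\ge4H$ or $\|P_{F'}\tilde Q^\top y\|\le\delta/(2H)$, then all values $G_j(\tilde Q^\top y)$ and $T_i(\tilde Q^\top y)$ are more than $2\delta$ below $\Phi_Q(y)$.*

*Proof.* Suppose first that $\|y\|\ge4H$. The radial piece is then positive, and it exceeds every affine piece, for any isometry, by at least $6H^2/7>2\delta$. All three claims follow, with $\zeta=0$.

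Otherwise, choose $\xi\in\mathcal O_t$ within $\delta/(2H)$ of $Q^\top y$. Each affine function differs by at most $\delta$ at these two points. Since $T_{t+1}(\xi)=-5\delta(t+1)\ge-b$, we obtain (i).

At $\xi$, the functions $G_j$ with $j>t$ and $T_i$ with $i>t+1$ are at least $5\delta$ below $T_{t+1}$. They are therefore negligible at $y$. The radial piece is inactive at the origin, so (12) gives

$$
\ell(y-p)=cp+Q\zeta'
$$

with $c\ge0$ and $\zeta'$ of the form in (ii). Solving for $y-p$ yields $\ell(y-p)=(cy+Q\zeta')/(1+c/\ell)$. This is the representation in (ii). The statement about the scalars follows from rotation invariance.

For (iii), each $G_j$ and $T_i$ is independent of $\xi_u$, has a nonpositive constant term, and has linear part equal to $-H$ at $\bar e$. Since $\|\bar e\|^2=3n$ and $\xi_u=H\xi_v$, its value at $P_F\xi$ is at most

$$
\begin{aligned}
-\frac H{3n}\langle\bar e,\xi\rangle
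&=\frac13\left(G_0(\xi)+\frac{A(\xi)}{H^2}-\frac1{7n}\right)+\frac1{3n}\sum_{j=1}^t\big(G_j(\xi)+b\big)\\
&\le\varphi(\xi)+b-\frac1{21n}.
\end{aligned}
$$

The inequality uses $\varphi(\xi)+b\ge0$, $H\ge1$ and $t\le n$. Moreover, $\tilde Q^\top y$ is within $\delta/H$ of $P_F\xi$, and $\Phi_Q(y)\ge\varphi(\xi)-\delta$. The gap in (iii) is thus at least $1/(21n)-b-3\delta$, which is at least $3\delta$ by (11). ∎

### 5.2 Noise that hides the gradient

Fix a deterministic method. Put $s=\lceil N/n\rceil\le2N/n$. Let $t_k=1+\lfloor k/s\rfloor$ for $k<N$, and let $t_N=n$. We write $y_N$ for the output.

For each isometry $Q$, define an *auxiliary run* of the method as follows.

- If $y_k$ is $t_k$-regular for $Q$, answer $\nabla f_Q(y_k)+Qc_k$, with $c_k$ given by the next lemma.
- Otherwise, answer $0$ and set $c_k=0$.

Let $C=[c_0,\dots,c_{N-1}]$ and $w(Q)=\operatorname{vec}(QC)$.

**Lemma 5.3.** *The vectors $c_k\in F'$ can be chosen successively, as functions of $(\|y_l\|,Q^\top y_l)_{l\le k}$, so that the $k$-th answer lies in $\operatorname{span}\{y_k\}+Q\mathcal O_{t_k}$ and $\|C\|^2\le61N/n$.*

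*Proof.* At a regular query, take $\zeta$ from Lemma 5.2(ii) and prescribe

$$
(c_k)_u=0,\qquad(c_k)_v=-\frac{\vartheta_A+\vartheta_{G_0}}{\sqrt n},\qquad(c_k)_j=-\zeta_j\quad(j>t_k).
$$

Then $\zeta+c_k\in\mathcal O_{t_k}$, whatever the remaining coordinates are. Also,

$$
0\le(c_k)_j\le\frac1{j-t_k}\qquad(j>t_k). \tag{14}
$$

We choose coordinates $1,\dots,t_k$ to keep the norm of $[(c_l)_j]_{1\le j\le2n,\ l\le k}$ at most $\pi\sqrt s$. By induction, the columns $l<k$ obey this bound. The rows $j>t_k$ contain only entries satisfying (14), because $t_l\le t_k$. Each value of $t_l$ occurs at most $s$ times, so Hilbert's inequality bounds the norm of these rows by $\pi\sqrt s$. Parrott's theorem now supplies the missing entries. Here and in Lemma 5.2(ii), we resolve any nonuniqueness by a fixed Borel rule.

Finally, set $(c_k)_0=-n^{-1/2}\sum_{j=1}^{2n}(c_k)_j$, so that $c_k\in F'$. This row of $C$ has squared norm at most $2\pi^2s$, and the row indexed by $v$ has squared norm at most $N/n$. Hence $\|C\|^2\le3\pi^2s+N/n\le61N/n$. ∎

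### 5.3 Making the noise white

The next lemma, proved in Appendix B, selects the rotated copies.

**Lemma 5.4.** *If $d\ge d_0(\kappa,N)$, there are isometries $Q_1,\dots,Q_K:E\to\mathbb R^d$ that agree on $F$ and satisfy the following.*

*(i) In the auxiliary run for $Q_i$, every $y_k$, $0\le k\le N$, is $t_k$-regular for $Q_i$.*

*(ii) If such a point has norm less than $4H$, then $\|P_{F'}Q_j^\top y_k\|\le\delta/(2H)$ for all $j\ne i$.*

*(iii) $\hat\Sigma:=K^{-1}\sum_iw(Q_i)w(Q_i)^\top\preceq2\sigma^2I_{Nd}$.*

*Proof of Theorem 5.1.* Take $\Phi=\max_i\Phi_{Q_i}$ and $f=f_\Phi$. Draw $i$ uniformly from $\{1,\dots,K\}$, and let the stacked noise $(w_0,\dots,w_{N-1})$ be

- $w(Q_i)$ with probability $1/4$;
- $-w(Q_i)$ with probability $1/4$;
- a centered Gaussian vector with covariance $2\sigma^2I_{Nd}-\hat\Sigma$ with probability $1/2$.

This vector has mean zero and covariance $\sigma^2I_{Nd}$. Extending it by independent Gaussian errors gives Assumption 2.2.

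Consider the first alternative. The piece $A$ and the radial piece are common to all copies. By Lemmas 5.2(iii) and 5.4, every other piece of every copy $j\ne i$ is negligible at the queries of the auxiliary run for $Q_i$. Thus $\nabla f=\nabla f_{Q_i}$ at those queries. By induction, the actual run equals that auxiliary run. Lemma 5.2(i), (13) and (11) give

$$
f(\hat x_N)\ge-b-2\delta\ge-\frac1{21n}.
$$

To bound $f^*$, take $\xi^\dagger=\frac H{7n}(\bar e+2\sqrt n\,u)\in F$, and let $x^\dagger$ be its common image under the $Q_i$. Then $\|x^\dagger\|^2=H^2/(7n)$, and every piece is at most $-H^2/(7n)$ at $x^\dagger$. Hence $f^*\le-H^2/(14n)$, and

$$
f(\hat x_N)-f^*\ge\frac{H^2}{14n}-\frac1{21n}\ge\frac{H^2}{42n}=\frac{\Delta_N}{21}.
$$

At the origin, all pieces except $A$ are negligible. Therefore $\|\nabla f(0)\|=H/\sqrt n$, and strong convexity gives $f(0)-f^*\le H^2/(2n)=\Delta_N$. ∎

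### 5.4 The rate and robustness trade-off curve

Time-varying methods can make $\mathcal J$ vanish, so we compare methods through bounds that hold at every step, as (1) does. Let $\mathcal R(\rho)$ be the infimum of all $r$ with the following property. For every $d$ and $\sigma$, some deterministic method satisfies

$$
\mathbb E[f(\hat x_N)-f^*]\le4\rho^{2N}(f(x_0)-f^*)+\sigma^2d\,r \tag{15}
$$

for all $N$, all $x_0$, all $f\in S_{\mu,L}(\mathbb R^d)$ and all noise obeying Assumption 2.2.

**Corollary 5.5.** *For $\kappa\ge8001$ and $0<1-\rho^2\le1/(2\sqrt\kappa)$,*

$$
\mathcal R(\rho)=\Theta\!\left(\frac{(1-\rho^2)\log^2\kappa}{\mu}\right),
$$

*with absolute implied constants.*

*Proof.* The upper bound is Corollary 4.3(a). For the lower bound, take $N=\lceil7/(1-\rho^2)\rceil$. Then $N\ge\kappa^{1/3}$ and $4\rho^{2N}\le4e^{-7}\le1/168$. On the instance of Theorem 5.1, (15) gives

$$
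\frac{\Delta_N}{84}\le\frac{\Delta_N}{168}+\sigma^2d\,r .
$$

Thus $r\ge H^2/(168\cdot610\,\mu N)$, and $N\le8/(1-\rho^2)$. ∎

The same order results if the prefactor $4$ in (15) is replaced by any larger absolute constant.

## 6 Conclusion

We extended the rate and robustness guarantee of [1] from independent errors to all white noise, and more generally to noise with bounded spectrum. In this setting AG loses a power of the condition number. Adding $O(\log\kappa)$ moving averages reduces the loss to $O(\log^2\kappa)$ while preserving acceleration, and this order is optimal.

The numerical constants in our upper and lower bounds are far apart. The lower bound concerns deterministic methods in sufficiently high dimension. We leave open whether internal randomization helps against noise that is fixed in advance.

## References

1. N. S. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar. Robust accelerated gradient methods for smooth strongly convex functions. *SIAM J. Optim.* 30, 2020. arXiv:1805.10579.
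2. B. Van Scoy, L. Lessard. The speed–robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.
3. H. Mohammadi, M. Razaviyayn, M. R. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.
4. S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.* 23, 2013.
5. N. S. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. *NeurIPS*, 2019.
6. L. Bai, B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035.
7. B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
8. A. Beznosikov et al. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.
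9. A. Koloskova et al. Gradient descent with linearly correlated noise: theory and applications to differential privacy. *NeurIPS*, 2023.
10. C. A. Choquette-Choo et al. Correlated noise provably beats independent noise for differentially private learning. *ICLR*, 2024.
11. O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.
12. F. Paganini. A set-based approach for white noise modeling. *IEEE Trans. Automat. Control* 41, 1996.
13. J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.
14. D. Yarotsky, M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. arXiv:2410.04228.
15. H. J. Kushner, G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
16. B. S. Kashin, A. A. Saakyan. *Orthogonal Series*. AMS, 1989.
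17. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
19. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
20. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*, Chapter IX. Cambridge University Press, 1952.
21. S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30, 1978.
22. T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

## Appendix A Proof of Proposition 3.1

It suffices to treat $d=1$. The general case follows by taking a separable objective and independent copies of the noise. Let $\theta=\sqrt{\alpha\mu}$ and $I=[2\theta,\kappa^{1/4}\theta]$. For $\omega\in I$ we have $\omega\le\frac12$ and $\omega^2\le\min\{\theta,\alpha L\}$.

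**Resonances.** On the quadratic $\lambda x^2/2$ with $\lambda\in[\mu,L]$, AG is the stable recursion

$$
x_{k+1}=c\big((1+\beta)x_k-\beta x_{k-1}\big)-\alpha w_k,\qquad c=1-\alpha\lambda .
$$

Suppose $w_k=\sqrt2\cos(\omega k+\phi)$ with a uniform phase $\phi$. The expected suboptimality then tends to

$$
J(\lambda,\omega)=\frac{\lambda\alpha^2/2}{\big((1+c\beta)\cos\omega-c(1+\beta)\big)^2+(1-c\beta)^2\sin^2\omega}.
$$

The first term in the denominator vanishes when

$$
\alpha\lambda=\frac{(1+\beta)(1-\cos\omega)}{1+\beta(1-\cos\omega)}.
$$

For $\omega\in I$, this choice satisfies $\theta^2\le1-\cos\omega\le\alpha\lambda\le\omega^2$. Hence $\lambda\in[\mu,L]$ and $1-c\beta\le(1-\beta)+\alpha\lambda\le3\theta$. Since $(1-\cos\omega)/\sin^2\omega\ge\frac12$, we get $J(\lambda,\omega)\ge1/(36\mu)$.

By continuity, we can partition $I$ into intervals $I_1,\dots,I_r$ and choose $\lambda_j\in[\mu,L]$ so that $J(\lambda_j,\omega)\ge1/(38\mu)$ on $I_j$. Put $I_0=[0,\pi]\setminus I$.

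**The noise.** For a large number $T$, set $a_j=T^{2j}$ for $1\le j\le r$. Choose probabilities $P_0,\dots,P_r$ and an amplitude $a_0$ such that

$$
P_ja_j^2=\sigma^2|I_j|/\pi\qquad(0\le j\le r).
$$

This is possible for large $T$. Draw $j$ with probability $P_j$, then draw $\omega$ uniformly from $I_j$ and an independent uniform phase $\phi$. Set $w_k=\sqrt2\,a_j\cos(\omega k+\phi)$. The process is bounded, stationary and centered, and

$$
\mathbb E[w_kw_l]=\frac{\sigma^2}\pi\int_0^\pi\cos(\omega(k-l))\,d\omega .
$$

It therefore satisfies Assumption 2.2.

**The objective.** Let $f(0)=f'(0)=0$. Set $f''(x)=\lambda_j$ when $T^{2j-1}\le|x|<T^{2j+1}$, $1\le j\le r$, and $f''(x)=\mu$ elsewhere. Then $f\in S_{\mu,L}(\mathbb R)$. For $|x|\le T$ and $j\ge1$,

$$
\left|\frac{f'(a_jx)}{a_j}-\lambda_jx\right|\le\frac LT,\qquad\left|\frac{f(a_jx)}{a_j^2}-\frac{\lambda_jx^2}2\right|\le\frac{L|x|}T .
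$$

Condition on $j\ge1$ and divide the iterates by $a_j$. As long as the scaled queries stay in $[-T,T]$, they follow the linear recursion for $\lambda_j$ with an extra input bounded by $L/T$.

That recursion has a summable impulse response, and its unperturbed trajectory is bounded independently of $T,\omega,\phi$. For large $T$, induction shows that the scaled iterates and queries stay within $O(1/T)$ of that trajectory for all $k$. Since $f\ge0$, we may discard the case $j=0$ and conclude that

$$
\mathcal J\ge\frac{|I|}\pi\left(\frac1{38\mu}-O(1/T)\right).
$$

As $38\pi<120$, the claim follows for large $T$. ∎

## Appendix B Proof of Lemma 5.4

All limits below are taken as $d\to\infty$ with $\kappa$ and $N$ fixed. They are uniform over methods.

**Step 1: regularity.** Draw $Q$ uniformly among the isometries $E\to\mathbb R^d$. In the auxiliary run, $y_k$ is determined by the restriction of $Q$ to $\mathcal O_{t_k}$ and by $Q^\top y_0,\dots,Q^\top y_{k-1}$. Conditionally on these data, the law of $Q$ is invariant under the orthogonal maps that fix every vector of

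$$
\mathcal L_k=Q\mathcal O_{t_k}+\operatorname{span}\{y_0,\dots,y_{k-1}\}.
$$

This follows by induction. Revealing $Q^\top y$ for a known $y$ preserves invariance under the maps that also fix $y$. Revealing $Qe$ for a fixed $e\in E$ preserves invariance under the maps that also fix $Qe$.

Let $a_k$ be the normalized component of $y_k$ orthogonal to $\mathcal L_k$, or zero if that component vanishes. The conditional mean of $\|Q^\top a\|^2$ is the same for all unit vectors $a\perp\mathcal L_k$. Summing over an orthonormal basis of $\mathcal L_k^\perp$ gives

$$
\mathbb E\|Q^\top a_k\|^2\le\frac{\dim E}{d-\dim E-N}.
$$

Thus, for any fixed $\varepsilon\in(0,\frac12)$, we have $\sum_{k\le N}\|Q^\top a_k\|^2\le\varepsilon^2$ with probability $1-o(1)$.

On this event, write $y_k=a+Q\xi$ with $a\in\operatorname{span}\{a_0,\dots,a_k\}$ and $\xi\in\mathcal O_{t_k}$. The nonzero $a_l$ are orthonormal, so $\|Q^\top a\|\le\varepsilon\|a\|$. Projecting onto $(QE)^\perp$ shows that $\|a\|\le2\|y_k\|$. Hence

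$$
\operatorname{dist}(Q^\top y_k,\mathcal O_{t_k})\le2\varepsilon\|y_k\| .
$$

With $\varepsilon=\delta/(16H^2)$, the event $\mathcal G$ that every $y_k$ is $t_k$-regular has probability $1-o(1)$.

Fix a value of $Q|_F$ for which the conditional probability of $\mathcal G$ is still $1-o(1)$. Let $\nu$ be the conditional law of $Q$. Under $\nu$ we can write

$$
Q|_{F'}=Z(Z^\top Z)^{-1/2},
$$

where $Z:F'\to(QF)^\perp$ has independent $\mathcal N(0,1/d)$ entries. In particular, $Z^\top Z\to I$ in probability.

**Step 2: reweighting.** The matrix $C$ depends on $Q$, so the second moment of $w(Q)$ under $\nu$ need not satisfy (iii). We correct this by changing $\nu$. Put $\chi=61N/n$, so that $2\sigma^2=10\chi/d$.

Let $\mathcal X$ be a finite $\frac12$-net of the spectral unit ball of linear maps $\mathbb R^N\to F'$. Its size does not depend on $d$. Fix an $Nd\times Nd$ matrix $W\succeq0$ with trace one. For $X\in\mathcal X$, the covariance of $\operatorname{vec}(ZX)$ is at most $I_{Nd}/d$. By Markov's inequality, the event

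$$
\|W^{1/2}\operatorname{vec}(ZX)\|^2\le2/d
$$

has probability at least $\frac12$.

These events are symmetric convex sets in $Z$. By Lemma 1.1(3), they hold together with probability at least $2^{-|\mathcal X|}$. On their intersection, the seminorm $X\mapsto\|W^{1/2}\operatorname{vec}(ZX)\|$ is at most $\sqrt{8/d}$ on the whole unit ball.

Apply this bound to $(Z^\top Z)^{-1/2}C$, using Lemma 5.3. With $p_*=2^{-|\mathcal X|-1}$ and $d$ large, we obtain for every such $W$

$$
\nu\big(\mathcal G\cap\{w(Q)^\top Ww(Q)\le9\chi/d\}\big)\ge p_* . \tag{16}
$$

Consider the probability measures $\nu'\le\nu/p_*$ concentrated on $\mathcal G$. Their second-moment matrices $\int w(Q)w(Q)^\top d\nu'$ form a nonempty bounded convex set $\mathcal M$. The law $\nu$ conditioned on the event in (16) is one such measure. The minimax theorem therefore gives

$$
\inf_{\Sigma\in\mathcal M}\|\Sigma\|=\max_{W\succeq0,\ \operatorname{Tr}W=1}\ \inf_{\Sigma\in\mathcal M}\operatorname{Tr}(W\Sigma)\le9\chi/d .
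$$

Choose $\nu'$ whose second-moment matrix $\Sigma$ has norm at most $9.5\chi/d$.

**Step 3: sampling.** Draw $K=d^3$ independent isometries from $\nu'$. They agree on $F$ and satisfy (i) almost surely.

Since $\|w(Q)\|^2\le N\chi$, the expected squared Frobenius norm of $\hat\Sigma-\Sigma$ is at most $(N\chi)^2/d^3$. Thus (iii) holds with probability $1-o(1)$.

For $j\ne i$, the auxiliary run for $Q_i$ is independent of $Q_j$. For a fixed $y$ with $\|y\|<4H$, concentration on the sphere and $\nu'\le\nu/p_*$ give

$$
\mathbb P\big(\|P_{F'}Q_j^\top y\|>\delta/(2H)\big)=O(e^{-cd})
$$

for some $c=c(\kappa)>0$. A union bound over the at most $K^2(N+1)$ triples $(i,j,k)$ proves (ii) with probability $1-o(1)$. For large $d$, some sample therefore has all three properties. ∎
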